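# Minimax Transfer $Q$-Learning for Finite-Horizon Markov Decision Processes without Design Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning (RL) often has few trajectories from the target task and many from related source tasks. For sparse linear $Q^*$-functions, Chen, Li and Jordan proved that transfer accelerates estimation when the tasks have similar rewards and similar feature covariances. We remove the covariance condition and determine the minimax rate in high dimensions, allowing many sources of unequal and possibly very small size. The rate contains a term absent from earlier bounds. For sources of $n_S$ trajectories each, dimension $p$, and contrasts of $\ell_1$-norm at most $h$, this term is $h^2\log p/n_S$. It can exceed the usual transfer rate by a polynomial factor. Our estimator adapts to $h$, matches the single-task rate when the sources are unhelpful, and retains the earlier guarantee when covariances are similar. Under a Bellman closure condition, we also show that the minimax squared error grows as the square of the effective horizon. The estimators use combinatorial search and are not computationally efficient.

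## 1 Introduction

Transfer learning uses related data sets to compensate for a small target sample. In high-dimensional regression, the standard method fits the pooled sources and then corrects the fit on the target [2, 14, 20]. Suppose that the target coefficient is $s$-sparse in $\mathbb R^p$ and that each of $K$ sources lies within $\ell_1$-distance $h$ of it. With $n_0$ target and $N$ source observations, the benchmark squared error is

$$\frac{s\log p}{N}+h\sqrt{\frac{\log p}{n_0}}.\tag{1}$$

Li, Cai and Li [14] proved a lower bound that matches (1) for intermediate $h$.

This paper concerns Markov decision processes (MDPs) with horizon $T$. Chen, Li and Jordan [7] brought pooling and correction to this setting by *re-targeting* the source responses. Their main theorem, iterated over stages, bounds the squared error at stage $t$ by $C^{T-t+1}$ times (1). It requires

$$\max_{k,t}\big\|\Sigma_t^{(k)}(\Sigma_t^{(0)})^{-1}-I\big\|_{\infty,1}\le C_\Sigma<1,\qquad s\sqrt{\tfrac{\log p}{N}}+h+sh\sqrt{\tfrac{\log p}{n_0}}\le C,\tag{2}$$

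where $\Sigma_t^{(k)}$ is the feature covariance of task $k$. The first condition is restrictive in RL, because these matrices depend on the population, the dynamics and the behavior policy.

Later work on transfer in RL covers stationary sieve models [6, 17], neural networks with reweighted transitions [5], and online learning [8]. For the sparse linear model, the closest results are in regression, where [11, 15, 16] avoid covariance similarity by estimating the contrast of each source. TransFusion [11] attains (1) if $n_0\gtrsim s\log p$ and each source has $n_S\gtrsim K^2s\log p$ observations. Lim and Kolar [16] add a safeguard against negative transfer, also with $n_S\gg s\log p$. For a scalar response, the lower bounds in [11, 16] reduce to that of [14]. To our knowledge, it has remained open whether heterogeneous designs carry any intrinsic cost.

We show that they do, and we identify the cost. Our contribution has three parts.

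First, we give an estimator that needs neither condition in (2). Its only lower bound on sample size is $N\gtrsim s\log(pT)$, so no single task has to be large enough to be fitted alone. For fixed $T$, equal source sizes and $N\ge n_0$, its rate is

$$\frac{s\log p}{N}+\min\Big\{\frac{s\log p}{n_0},\ \ h^2\wedge1,\ \ h\sqrt{\frac{\log p}{n_0}}+\frac{h^2\log p}{n_S}\Big\}.\tag{3}$$

Under covariance similarity, the same estimator also attains (1).

Second, under a Bellman closure condition, we replace the factor $C^{T-t+1}$ by the square of the remaining effective horizon. No sample splitting is used.

Third, we prove a matching lower bound at every stage and for arbitrary source sizes, provided $p$ is polynomially large in $K$, $T$ and $s$. It shows that the last term in (3) and the horizon factor are both necessary. The rate (3) appears to be new even for regression, where $T=1$.

**Organization.** Section 2 sets up the model, and Section 3 describes the algorithms. Section 4 states the upper and lower bounds. Section 5 concludes. All proofs are in the Appendix.

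## 2 Formulation of Transfer between MDPs

An MDP has states $x$, a set of $M$ actions $a$, stage-dependent rewards and transition kernels, a horizon $T$, and a discount factor $\gamma\in[0,1]$. Its optimal action-value functions satisfy $Q^*_{T+1}=0$ and

$$Q_t^*(x,a)=\mathbb E\big[r_t+\gamma\max_{a'}Q^*_{t+1}(x_{t+1},a')\mid x_t=x,\ a_t=a\big].$$

We fix a known feature map $w(x,a)\in\mathbb R^p$ with $p\ge3$, and write $V_\vartheta(x)=\max_a w(x,a)^\top\vartheta$. The block features $w(x,a)=(\phi(x)\mathbf 1\{a=1\},\dots,\phi(x)\mathbf 1\{a=M\})$ of [7] are a special case.

### 2.1 Target and Source MDPs

Task $0$ is the target, and tasks $k\in[K]$ are the sources. Task $k$ supplies $n_k\ge1$ i.i.d. trajectories, independently of the other tasks. Initial distributions, behavior policies, rewards and transitions may all differ across tasks. The target satisfies $Q_t^*(x,a)=w(x,a)^\top\theta_t$, with $\theta_{T+1}=0$. Our aim is to estimate $\theta_1,\dots,\theta_T$.

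Put $w_t^{(k)}=w(x_t^{(k)},a_t^{(k)})$ and $\Sigma_t^{(k)}=\mathbb E[w_t^{(k)}w_t^{(k)\top}]$. For $A\subseteq[K]$, let $N_A=\sum_{k\in A}n_k$, and let $N=N_{[K]}$. Throughout,

$$L=\log(pT),\qquad \lambda=\sqrt{L/n_0},\qquad \Gamma_t=\sum_{t'=t}^T\gamma^{t'-t}.$$

The Euclidean norm is $\|\cdot\|$. The set of $m$-sparse vectors is $\mathcal B_m$, and $\mathcal U_m=\{u\in\mathcal B_m:\|u\|\le1\}$. We also use the norm $\|v\|_*=\sup_{u\in\mathcal U_{2s}}u^\top v$, which is at most $\|v\|$.

### 2.2 Similarity Characterization

Following [7], we evaluate next states in every task with the target's value function. We define the contrast $\delta_t^{(k)}$ by least-squares projection:

$$r_t^{(k)}+\gamma V_{\theta_{t+1}}(x_{t+1}^{(k)})=w_t^{(k)\top}(\theta_t+\delta_t^{(k)})+\xi_t^{(k)},\qquad \mathbb E[w_t^{(k)}\xi_t^{(k)}]=0.\tag{4}$$

The Bellman equation gives $\delta_t^{(0)}=0$. If the tasks share their transitions and have linear reward differences, then $\delta_t^{(k)}$ is the reward contrast of [7], up to sign. In general it also records the effect of transition shift. The source $Q^*$-functions need not be linear.

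The bias of pooling, and its largest $\ell_1$-norm, are

$$\bar\delta_t=\Big(\sum_{k=1}^Kn_k\Sigma_t^{(k)}\Big)^{-1}\sum_{k=1}^Kn_k\Sigma_t^{(k)}\delta_t^{(k)},\qquad \bar h=\max_t\|\bar\delta_t\|_1 .$$

## 3 Transfer $Q$-learning Algorithms

### 3.1 The challenge of heterogeneous designs

When covariances differ, $\bar h$ can be much larger than $\max_{k,t}\|\delta_t^{(k)}\|_1$. An $\ell_1$ correction of the pooled fit is then expensive. Fitting each source separately is not possible if the sources are small.

We work with the pooled score. Its mean at $\theta_t$ is $\sum_k(n_k/N)\Sigma_t^{(k)}\delta_t^{(k)}$. As the contrasts range over $\ell_1$-balls of radius $h$, this vector ranges over a set of Gaussian width $O(h\sqrt{\log p})$, whatever the value of $K$. The sources therefore confine $\theta_t$ to a set with small covering numbers, and the target only has to choose a point of a net.

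### 3.2 Offline-to-offline transfer

A *grouping* $\mathcal G$ is a family of disjoint nonempty subsets of $[K]$. Given feature–response pairs $(w_i,y_i)$, write $i\in G$ if observation $i$ comes from a source in $G$. Set $n=\sum_{G\in\mathcal G}N_G$, $\alpha_G=N_G/n$, and

$$\widehat\Sigma_G=\frac1{N_G}\sum_{i\in G}w_iw_i^\top,\qquad \Psi(\beta)=\frac1n\sum_{G\in\mathcal G}\sum_{i\in G}w_i(y_i-w_i^\top\beta).$$

Let $C_0$ be a large constant, and let $\mathcal D_H=\{d:\|d\|_1\le H,\ \|d\|\le C_0\}$. Define the closed set

$$\mathcal F(\mathcal G,H,\tau)=\Big\{\beta\in\mathcal B_s:\ \Big\|\Psi(\beta)-\sum_{G}\alpha_G\widehat\Sigma_Gd_G\Big\|_*\le\tau\ \text{ for some }d_G\in\mathcal D_H,\ G\in\mathcal G\Big\}.$$

For each integer $q\ge1$ we use two groupings. The grouping $\mathcal G_{1,q}$ consists of the singletons of a nonempty set $A\subseteq[K]$ that minimizes $(s+q^2\lambda^2|A|)/N_A$. The grouping $\mathcal G_{2,q}=\{[K]\}$ merges all sources.

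**Regression block.** The inputs are pairs $(w_i,y_i)$ from all tasks and a number $\Lambda\ge0$. Ties are broken by a fixed measurable rule.

1. Let $\beta_0$ minimize the pooled source squared error over $\mathcal B_s$. Set $\operatorname{pen}(0)=0$.
2. For $o\in\{1,2\}$ and integers $q,j\ge1$, list points of $\mathcal F(\mathcal G_{o,q},q\lambda,j\lambda)$ in farthest-point order. That is, each new point maximizes the distance to those already listed. If the set is empty or unbounded, list $\beta_0$ repeatedly.
3. For $\iota=(o,q,j,l)$, let $\beta_\iota$ be the $l$-th point of this list. Set $\operatorname{pen}(\iota)=2L+2\log(qjl)$.
4. Call $\iota$ *admissible* if $\iota=0$ or $\Lambda+\operatorname{pen}(\iota)\le n_0/C_0$. Return the admissible index $\hat\iota$ that minimizes
$$\sum_{i\in\text{target}}(y_i-w_i^\top\beta_\iota)^2+C_0\operatorname{pen}(\iota),$$
together with $\beta_{\hat\iota}$.

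Score constraints go back to the Dantzig selector [4] and were used for transfer in [15]. Farthest-point ordering is from [9], and Step 4 is penalized model selection [1].

**Algorithm 1.** Set $\hat\theta_{T+1}=0$ and $\Lambda_{T+1}=0$. For $t=T,\dots,1$:

1. Form the re-targeted responses $y_i=r_{t,i}+\gamma V_{\hat\theta_{t+1}}(x_{t+1,i})$ in all tasks.
2. Run the regression block with $\Lambda=\Lambda_{t+1}$.
3. Set $\hat\theta_t=\beta_{\hat\iota}$ and $\Lambda_t=\Lambda_{t+1}+\operatorname{pen}(\hat\iota)$.

The estimate depends on the target data only through the selected indices, and $\Lambda_t$ is their total code length. This allows us to reuse the same trajectories at every stage.

### 3.3 Transfer over long horizons

If expected continuation values agree across tasks, only the rewards need a correction.

**Algorithm 2.** At each stage, run the regression block with $y_i=r_{t,i}$ and $\Lambda=0$, and call the output $\hat\mu_t$. Set $\hat\theta_T=\hat\mu_T$. For $t=T-1,\dots,1$, use all $N+n_0$ trajectories to compute

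$$\hat b_t\in\arg\min_{b\in\mathcal B_s}\sum_i\big(V_{\hat\theta_{t+1}}(x_{t+1,i})-w_{t,i}^\top b\big)^2,\qquad \hat\theta_t=\hat\mu_t+\gamma\hat b_t .$$

## 4 Theoretical Results

Fix $\kappa\ge1$, and let $\|\cdot\|_{\psi_2}$ denote the sub-Gaussian norm. Constants $c,C,C_0,C_1,\dots$ depend only on $\kappa$ and $M$.

**Assumption 1 (Design).** For all $k\ge0$, $t\in[T]$, actions $a$ and unit vectors $u$, we have $\|w(x_t^{(k)},a)^\top u\|_{\psi_2}\le\kappa$ and $\Sigma_t^{(k)}\succeq\kappa^{-1}I$.

**Assumption 2 (Sparsity, similarity and noise).** For all $k\ge0$ and $t\in[T]$,
$$\|\theta_t\|_0\le s,\qquad \|\delta_t^{(k)}\|_1\le h,\qquad \|\delta_t^{(k)}\|\le\kappa,\qquad \|\xi_t^{(k)}\|_{\psi_2}\le\kappa.$$

These assumptions impose no further relation between the covariances of different tasks. The Euclidean bound on the contrasts is automatic for bounded $h$, as in (2). Our rate is

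$$R=\min\Big\{s\lambda^2,\ \ \frac{sL}N+(h^2\wedge1),\ \ h\lambda+\Phi\Big\},\qquad \Phi=\min_{\emptyset\ne A\subseteq[K]}\frac{(s+h^2|A|)L}{N_A}.\tag{5}$$

The three entries correspond to ignoring the sources, pooling them, and correcting a fit based on a subset $A$. We also put $\bar R=R\wedge(sL/N+\bar h\lambda)$.

### 4.1 Convergence rate

**Theorem 4.1 (Convergence rate of Algorithm 1).** *There are constants $C_0,C_1,C$ such that the following holds. Suppose that Assumptions 1 and 2 hold, $N\ge C_1sL$, and $\log n_0\le\kappa L$. Then, with probability at least $1-Cp^{-2}$,*

$$\|\hat\theta_t-\theta_t\|^2\le C^{T-t+1}\bar R\le C^{T-t+1}R\qquad\text{for all }t\in[T].$$

*If $n_0\ge L$, the same bound holds for the in-sample error $n_0^{-1}\sum_i\big(w_{t,i}^{(0)\top}(\hat\theta_t-\theta_t)\big)^2$.*

The condition $\log n_0\le\kappa L$ says that the problem is high-dimensional. When $N\ge n_0$, it is needed only for the entry $s\lambda^2$. The algorithm uses $s$ and $C_0$, but neither $h$ nor $\bar h$.

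**Remark 1 (Similar designs).** The first condition in (2) implies $\bar h\le h(1+C_\Sigma)/(1-C_\Sigma)$; see the proof of Lemma A.1 in [7]. Theorem 4.1 therefore recovers the rate of [7] without the second condition in (2). Our bound also replaces $h\lambda$ by $h^2$ when $h<\lambda$, and $R$ never exceeds the single-task rate $s\lambda^2$.

**Remark 2 (Sources of equal size).** If $n_k=n_S$ for all $k\in[K]$, then $\Phi=sL/N+h^2L/n_S$, which gives (3). Thus $R\lesssim sL/N+h\lambda$ under arbitrary design heterogeneity whenever

$$n_S\ge\min\{h\sqrt{n_0L},\ sL\}\qquad\text{or}\qquad h^2K\le s.$$

For the case $n_S\ge sL$, use $h^2/s\le h\lambda$ if $h\le s\lambda$, and use $s\lambda^2<h\lambda$ otherwise. By comparison, [11] requires $n_S\gtrsim K^2s\log p$.

### 4.2 Dependence on the horizon

Linear realizability and well-conditioned features do not in general prevent exponential error growth in offline RL [22]. We therefore add a structural condition.

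**Assumption 3 (Bellman closure).**

(i) The mean reward of task $k$ is $w(x,a)^\top(\mu_t+\delta_t^{(k)})$, with $\mu_t\in\mathcal B_s$. The reward noise $\zeta_t^{(k)}$ satisfies $\|\zeta_t^{(k)}\|_{\psi_2}\le\kappa$.

(ii) For each $t<T$ and $\vartheta\in\mathbb R^p$, there is $b_t(\vartheta)\in\mathcal B_s$ such that $\mathbb E^{(k)}[V_\vartheta(x_{t+1})\mid x_t=x,a_t=a]=w(x,a)^\top b_t(\vartheta)$ for all $x$, $a$ and $k$.

(iii) Draw $(x_t,a_t)$ from the target data distribution and continue with any policy in the target MDP. Then $\mathbb E(w(x_{t'},a_{t'})^\top v)^2\le\kappa\|v\|^2$ for all $t'>t$ and all $v$.

Part (ii) holds for sparse linear MDPs [10] with common transitions.

**Theorem 4.2 (Convergence rate of Algorithm 2).** *Suppose that Assumptions 1–3 hold, $N\ge C_1'\Gamma_1^2sL$ for a large constant $C_1'$, and $\log n_0\le\kappa L$. Then, with probability at least $1-Cp^{-2}$,*

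$$\|\hat\theta_t-\theta_t\|^2\le C\,\Gamma_t^2\,\bar R\qquad\text{for all }t\in[T].$$

### 4.3 Minimax lower bound

**Theorem 4.3 (Lower bound).** *Let $M=2$, $\kappa\ge4$, $s\ge2$, $p\ge10^5$, $KTs^2\le\sqrt p$ and $N\ge sL$. The values $h\ge0$, $\gamma\in[0,1]$ and $n_0,\dots,n_K$ are otherwise arbitrary. There is a feature map such that, for every $t\in[T]$ and every estimator $\tilde\theta_t$,*

$$\sup\ \mathbb P\big(\|\tilde\theta_t-\theta_t\|^2\ge c\,\Gamma_t^2R\big)\ge\tfrac14 .$$

*Here $c>0$ is absolute, and the supremum is over tasks satisfying Assumptions 1–3.*

*For even $p$, the bound with $cR$ in place of $c\,\Gamma_t^2R$ also holds for block features under Assumptions 1 and 2. At $t=1$, this second bound holds even if all tasks share their transitions.*

Where the conditions of the upper and lower bounds both hold, $R$ is therefore the minimax rate at every stage for fixed $T$. Under Assumption 3, the minimax rate is $\Gamma_t^2R$, with constants free of $T$.

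**Remark 3 (The cost of heterogeneous designs).** Fix $T$, and take $h=1$, $n_0\asymp sL$, $K=s^2$, $n_S\asymp s^{1/4}L$ and $p\ge T^2s^8$. Then (1) is of order $s^{-1/2}$, whereas $R\asymp s^{-1/4}$. So without covariance similarity, no estimator attains the rate of [7] in general, and the lower bound of [14] is not tight.

## 5 Conclusions

We have determined the minimax rate of transfer $Q$-learning with sparse linear $Q^*$-functions and heterogeneous designs. In the corrected estimator, each source adds $h^2$ to the effective sparsity, as (5) shows. Under Bellman closure, the errors of successive stages add up, and no estimator avoids this in the worst case.

Several questions remain. Unlike the method of [7], our algorithms do not run in polynomial time, and we do not know whether an efficient method can attain $R$ when the sources are small. We have not treated adaptation to $s$. The optimal dependence on $T$ without Assumption 3 is also open.

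## Appendix A: Proofs

We use four standard facts.

**(F1) Bernstein's inequality** [21, Lemma 2.7.7 and Theorem 2.8.1]. Let the pairs $(X_i,Y_i)$ be independent, with $\|X_i\|_{\psi_2}\le a$ and $\|Y_i\|_{\psi_2}\le b$. With probability at least $1-2e^{-x}$,
$$\Big|\frac1n\sum_{i=1}^n(X_iY_i-\mathbb EX_iY_i)\Big|\le Cab\big(\sqrt{x/n}+x/n\big).$$

**(F2) Sparse nets.** Taking a $1/2$-net of the sphere on each support gives a set $\mathcal N_m$ of at most $(5p)^m$ unit vectors with $\mathcal U_m\subseteq2\operatorname{conv}\mathcal N_m$. Moreover, $\{d:\|d\|_1\le\sqrt m,\ \|d\|\le1\}\subseteq2\operatorname{conv}\mathcal U_m$ [19, Lemma 3.1].

**(F3) Sudakov's inequality** [21, Section 7.4]. A bounded set $\mathcal Z$ is covered by at most $\exp(CW^2/\epsilon^2)$ balls of radius $\epsilon$. Here $W=\mathbb E\sup_{z\in\mathcal Z}\omega^\top z$ and $\omega\sim N(0,I)$.

**(F4) Farthest points** [9]. If a compact set is covered by $P$ sets of diameter at most $\epsilon$, then its first $P$ points in farthest-point order form an $\epsilon$-net. Otherwise, the first $P+1$ points would be pairwise more than $\epsilon$ apart.

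We also use repeatedly that

$$|V_\vartheta(x)-V_{\vartheta'}(x)|\le\max_a|w(x,a)^\top(\vartheta-\vartheta')|,\qquad \big\|\max_a|w(x_t^{(k)},a)^\top v|\big\|_{\psi_2}\le M\kappa\|v\|.\tag{6}$$

In particular, each $w_t^{(k)}$ is sub-Gaussian and $\Sigma_t^{(k)}\preceq CI$.

### A.1 Proof of Theorem 4.1

The first lemma shows that some candidate is accurate and has a small penalty.

**Lemma A.1.** *Under the conditions of Theorem 4.1, fix $t$. There is an event $\mathcal E_t$, determined by the sources and of probability at least $1-Ce^{-2L}$, on which the following holds for every $\vartheta\in\mathcal B_s$ (with $\vartheta=0$ if $t=T$). Build the candidates from $y_i=r_{t,i}+\gamma V_\vartheta(x_{t+1,i})$, and put $\rho=\|\vartheta-\theta_{t+1}\|$. Then*

$$\|\beta_0-\theta_t\|^2\le C(1+\rho^2),\qquad \min_\iota\Big\{\|\beta_\iota-\theta_t\|^2+\frac{\operatorname{pen}(\iota)}{n_0}\Big\}\le C(\bar R+\rho^2).$$

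*Proof.* We drop the index $t$. For a group $G$, define
$$\Sigma_G=\mathbb E\widehat\Sigma_G,\qquad \delta_G=\Sigma_G^{-1}\sum_{k\in G}\frac{n_k}{N_G}\Sigma^{(k)}\delta^{(k)}.$$
Then $\delta_{\{k\}}=\delta^{(k)}$, $\delta_{[K]}=\bar\delta$, and $\|\delta_G\|\le C(h\wedge1)$. We take $C_0\ge1$ large enough that $\|\delta_G\|\le C_0$.

*Step 1: concentration.* Fix a deterministic pair $(\mathcal G,H)$ with $J$ groups and $n$ observations. Call it *regular* if $n\ge C_1sL$ and $J(1+H^2)L\le5n$. Put
$$\widehat\Sigma=\sum_G\alpha_G\widehat\Sigma_G,\qquad \eta=\sqrt{(s+H^2J)L/n}.$$
For a regular pair, we claim that with probability at least $1-Ce^{-2L}$, simultaneously in $\vartheta$,

$$c\|v\|^2\le v^\top\widehat\Sigma v\le C\|v\|^2\quad\text{for all }v\in\mathcal B_{2s},\tag{7}$$

$$\Big\|\Psi(\theta)-\sum_G\alpha_G\Sigma_G\delta_G\Big\|_*\le C\big(\sqrt{sL/n}+\rho\big),\tag{8}$$

$$\sup_{d_G\in\mathcal D_H}\Big\|\sum_G\alpha_G(\widehat\Sigma_G-\Sigma_G)d_G\Big\|_*\le C\eta.\tag{9}$$

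For (7), apply (F1) to all pairs in $\mathcal N_{2s}$. By (F2), $|u^\top(\widehat\Sigma-\mathbb E\widehat\Sigma)v|\le C\sqrt{sL/n}$ for all $u,v\in\mathcal U_{2s}$. This is at most $1/(2\kappa)$ if $C_1$ is large. The same argument, applied to $w(x_{t+1,i},a)$ for each action, gives $n^{-1}\sum_i(w(x_{t+1,i},a)^\top u)^2\le C$ on $\mathcal U_{2s}$.

For (8), write $y_i=y_i^\circ+e_i$, where $y_i^\circ$ is the left side of (4). By (F1) and (F2), $n^{-1}\sum_iw_i(y_i^\circ-w_i^\top\theta)$ is within $C\sqrt{sL/n}$ of its mean in the norm $\|\cdot\|_*$. That mean is $\sum_G\alpha_G\Sigma_G\delta_G$. Since $\vartheta-\theta_{t+1}\in\mathcal B_{2s}$, (6) and the preceding paragraph give $n^{-1}\sum_ie_i^2\le C\rho^2$. Cauchy–Schwarz and (7) then give $\|n^{-1}\sum_iw_ie_i\|_*\le C\rho$.

For (9), let $H_2=H\wedge C_0$ and $m=\lceil H^2/H_2^2\rceil\le1+H^2$. By (F2), $\mathcal D_H\subseteq4H_2\operatorname{conv}\mathcal N_m$. The left side of (9) is therefore at most

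$$8H_2\max_{u\in\mathcal N_{2s},\ (d_G)\in\mathcal N_m^J}\ \frac1n\sum_G\sum_{i\in G}\Big[(u^\top w_i)(w_i^\top d_G)-\mathbb E(u^\top w_i)(w_i^\top d_G)\Big].$$

The maximum has at most $(5p)^{2s+Jm}$ terms, and $(s+Jm)L\le6n$ by regularity. So (F1) bounds the display by $CH_2\sqrt{(s+Jm)L/n}$. This is at most $C\eta$, because $H_2\le C_0$ and $H_2^2m\le2H^2$.

Below we use at most four deterministic regular pairs. We let $\mathcal E_t$ be the intersection of their events.

*Step 2: the pooled candidate.* The pair $(\{[K]\},1)$ is regular. For $v=\beta_0-\theta$, optimality of $\beta_0$ gives $v^\top\widehat\Sigma v\le2\|v\|\,\|\Psi(\theta)\|_*$. By (7) and (8),

$$\|\beta_0-\theta\|^2\le C\big(sL/N+\min\{h^2,\bar h^2,1\}+\rho^2\big).\tag{10}$$

This proves the first claim. It also handles the second entry of $R$.

*Step 3: covering the sets $\mathcal F$.* Let $(\mathcal G,H)=(\mathcal G_{o,q},q\lambda)$ be regular. To each $\beta\in\mathcal F(\mathcal G,H,\tau)$, attach vectors $d_G$ that certify its membership. Set

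$$z(\beta)=\sum_G\alpha_G\Sigma_Gd_G\ \in\ \mathcal Z:=\Big\{\sum_G\alpha_G\Sigma_Gd'_G:\ \|d'_G\|_1\le H\Big\}.$$

We have $\Psi(\beta')-\Psi(\beta)=\widehat\Sigma(\beta-\beta')$, and (7) gives $\|\widehat\Sigma v\|_*\ge c\|v\|$ on $\mathcal B_{2s}$. Together with (9), this shows that any two points of $\mathcal F$ satisfy

$$\|\beta-\beta'\|\le C\big(\tau+\eta+\|z(\beta)-z(\beta')\|\big).\tag{11}$$

In particular, $\mathcal F$ is compact. The Gaussian width of $\mathcal Z$ is
$$H\sum_G\alpha_G\,\mathbb E\|\Sigma_G\omega\|_\infty\le CH\sqrt L.$$
Apply (F3) with $\epsilon^2=H\lambda$ and use (11). It follows that $\mathcal F$ is covered by at most $e^{CqL}$ sets of diameter $C(\tau+\eta+\sqrt{H\lambda})$.

Suppose also that $\|\delta_G\|_1\le H$ for all $G\in\mathcal G$. By (8) and (9), $\theta\in\mathcal F(\mathcal G,H,j\lambda)$ for $j=\lceil C(\eta+\rho)/\lambda\rceil$. By (F4), some $\iota=(o,q,j,l)$ with $\log l\le CqL$ satisfies
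$$\|\beta_\iota-\theta\|\le C\big(j\lambda+\eta+\sqrt{H\lambda}\big).$$
Its penalty obeys $\operatorname{pen}(\iota)/n_0\le C(q\lambda^2+j^2\lambda^2)$. Since $\lambda^2\le q\lambda^2=H\lambda$, we obtain

$$\|\beta_\iota-\theta\|^2+\operatorname{pen}(\iota)/n_0\le C(H\lambda+\eta^2+\rho^2).\tag{12}$$

*Step 4: the entry $h\lambda+\Phi$.* Note that $\Phi\ge sL/N$. If $h<\lambda$ or $4C_1\Phi>h^2\wedge1$, then (10) suffices.

Otherwise, take $q=\lceil h/\lambda\rceil$ and $\mathcal G=\mathcal G_{1,q}$. Then $h\le H\le2h$, and the definition of $\mathcal G_{1,q}$ gives $\eta^2\le4\Phi\le(h^2\wedge1)/C_1$. Hence $n\ge C_1sL$, $H^2JL\le n$ and $JL\le n$. The pair is regular, and (12) gives the bound.

*Step 5: the entry $s\lambda^2$.* If $s\lambda^2>1$, then (10) suffices.

Otherwise, the pair $(\{[K]\},\lambda)$ is regular. By (8) with $d_G=0$, we have $\theta\in\mathcal F(\{[K]\},\lambda,j\lambda)$ for $j=\lceil C(1+\rho)/\lambda\rceil$. By (11), this set has diameter at most $C(1+\rho)$. A volume argument on each support covers it by $(Cp/\lambda)^s$ sets of diameter $\lambda(1+\rho)$. Since $\log(1/\lambda)\le\kappa L$, (F4) gives an index with
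$$\|\beta_\iota-\theta\|\le\lambda+\rho,\qquad \operatorname{pen}(\iota)\le C\big(sL+\log(1+\rho)\big).$$
This yields the bound $C(s\lambda^2+\rho^2)$.

*Step 6: the entry $sL/N+\bar h\lambda$.* If $N<n_0$, then Step 5 suffices. If $\bar h<\lambda$ or $\bar h\lambda>1$, then (10) suffices.

Otherwise, take $q=\lceil\bar h/\lambda\rceil$ and $\mathcal G=\{[K]\}$. Then $\bar h\le H\le2\bar h$ and $H^2L/N\le H^2\lambda^2\le4\bar h\lambda\le4$. The pair is regular, $\eta^2\le sL/N+4\bar h\lambda$, and (12) applies. ∎

The second lemma analyzes the selection step. From the definition of the penalty,

$$\sum_{\iota\ne0}e^{-\operatorname{pen}(\iota)}=2(\pi^2/6)^3e^{-2L}\le9e^{-2L}.\tag{13}$$

**Lemma A.2.** *Let the candidates $\beta_\iota$, the vector $\vartheta$ and the number $\Lambda\ge0$ be deterministic. Use target responses $r_{t,i}+\gamma V_\vartheta(x_{t+1,i})$, and put $\rho=\|\vartheta-\theta_{t+1}\|$. If $C_0$ is large, then with probability at least $1-Ce^{-2L-\Lambda}$, every admissible $\iota$ satisfies*

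$$\|\beta_{\hat\iota}-\theta_t\|^2+\frac{\operatorname{pen}(\hat\iota)}{n_0}\le C\Big(\|\beta_\iota-\theta_t\|^2+\frac{\operatorname{pen}(\iota)+\Lambda}{n_0}+\rho^2\Big).$$

*Proof.* There is nothing to prove if only $0$ is admissible. So assume $2L+\Lambda\le n_0/C_0$.

Write $y_i=w_i^\top\theta_t+\xi_i+e_i$, where $\|e_i\|_{\psi_2}\le C\rho$ by (6). Put $v_\iota=\beta_\iota-\theta_t$ and $\|v\|_{n}^2=n_0^{-1}\sum_i(w_i^\top v)^2$. We apply (F1) to obtain the following bounds for all admissible indices.

- With $x=2L+\Lambda$, we get $n_0^{-1}\sum_ie_i^2\le C\rho^2$.
- With $x=2L+\Lambda+\operatorname{pen}(\iota)$, we get $c\|v_\iota\|^2\le\|v_\iota\|_n^2\le C\|v_\iota\|^2$.
- For $\iota\ne\iota'$, with $x=\Lambda+\operatorname{pen}(\iota)+\operatorname{pen}(\iota')$, we get $|n_0^{-1}\sum_i\xi_iw_i^\top(v_\iota-v_{\iota'})|\le C\|v_\iota-v_{\iota'}\|\sqrt{x/n_0}$.

In each case $x\le2n_0/C_0$, so these constants do not depend on $C_0$ once it is large. By (13), the total failure probability is at most $Ce^{-2L-\Lambda}$.

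Optimality of $\hat\iota$ gives

$$\|v_{\hat\iota}\|_n^2+C_0\frac{\operatorname{pen}(\hat\iota)}{n_0}\le\|v_\iota\|_n^2+C_0\frac{\operatorname{pen}(\iota)}{n_0}+\frac2{n_0}\sum_i(\xi_i+e_i)w_i^\top(v_{\hat\iota}-v_\iota).$$

By the three bounds, Cauchy–Schwarz and Young's inequality, the last term is at most

$$\frac c2\|v_{\hat\iota}\|^2+C'\Big(\|v_\iota\|^2+\rho^2+\frac{\Lambda+\operatorname{pen}(\iota)+\operatorname{pen}(\hat\iota)}{n_0}\Big),$$

where $C'$ does not depend on $C_0$. Take $C_0\ge2C'$ and rearrange. ∎

*Proof of Theorem 4.1.* Condition on source data in $\bigcap_t\mathcal E_t$. A *history* at stage $t$ is a sequence $(\iota_T,\dots,\iota_{t+1})$ of successively admissible indices. Given the sources, a history determines the next-stage estimate $\vartheta\in\mathcal B_s$, the value $\Lambda=\sum_{t'>t}\operatorname{pen}(\iota_{t'})$, and all stage-$t$ candidates. Lemma A.2 therefore applies to each fixed history.

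By (13), the failure probabilities over all stages and histories sum to at most

$$CTe^{-2L}(1+9e^{-2L})^T\le Cp^{-2}.$$

The events $\mathcal E_t$ also fail with total probability at most $Cp^{-2}$. Outside these events, both lemmas hold for the realized history, with $\rho=\|\hat\theta_{t+1}-\theta_{t+1}\|$. We claim that

$$\|\hat\theta_t-\theta_t\|^2+\operatorname{pen}(\hat\iota)/n_0\le C\big(\bar R+\rho^2+\Lambda_{t+1}/n_0\big).\tag{14}$$

Let $\iota$ be the index supplied by Lemma A.1. If it is admissible, (14) follows from Lemma A.2. If it is not, then

$$1<C_0\,\frac{\operatorname{pen}(\iota)+\Lambda_{t+1}}{n_0}\le C\big(\bar R+\rho^2+\Lambda_{t+1}/n_0\big).$$

In that case (14) follows from Lemma A.2 with index $0$, since $\|\beta_0-\theta_t\|^2\le C(1+\rho^2)$.

Put $E_t=\|\hat\theta_t-\theta_t\|^2+\Lambda_t/n_0$. Then $E_{T+1}=0$, and (14) gives $E_t\le C(\bar R+E_{t+1})$. Iterating proves the first assertion.

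For the in-sample error, apply (F1) to the estimate produced by each admissible sequence $(\iota_T,\dots,\iota_t)$, with $x=2L+\Lambda_t\le3n_0$. The same union bound shows that the in-sample error is at most $C\|\hat\theta_t-\theta_t\|^2$. ∎

### A.2 Proof of Theorem 4.2

*Rewards.* The rewards satisfy (4) with the continuation term removed and $(\mu_t,\zeta_t)$ in place of $(\theta_t,\xi_t)$. The proof of (14) thus applies with $\rho=\Lambda=0$. With probability at least $1-Cp^{-2}$, we get $\|\hat\mu_t-\mu_t\|^2\le C\bar R$ for all $t$.

*Continuation values.* Let $n=N+n_0$, and note that $\bar R\ge sL/n$. For $t<T$, define
$$f_\vartheta=V_\vartheta(x_{t+1})-w_t^\top b_t(\vartheta).$$
In every task, $f_\vartheta$ has mean zero given $(x_t,a_t)$. The Bellman equation gives $\theta_t=\mu_t+\gamma b_t(\theta_{t+1})$. Hence $\gamma f_{\theta_{t+1}}=\xi_t-\zeta_t$, which has $\psi_2$-norm at most $2\kappa$. By (6) and conditional Jensen, $\|f_\vartheta-f_{\vartheta'}\|_{\psi_2}\le C\|\vartheta-\vartheta'\|$. The same facts and $\Sigma_t^{(0)}\succeq\kappa^{-1}I$ show that $b_t$ is Lipschitz.

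Fix a deterministic $\varrho>0$, and consider the centered, continuous process

$$Z(u,\vartheta)=\frac1{n\varrho}\sum_i(u^\top w_{t,i})(f_{\vartheta,i}-f_{\theta_{t+1},i}),\qquad u\in\mathcal U_{2s},\quad\vartheta\in\mathcal B_{2s},\quad\|\vartheta-\theta_{t+1}\|\le\varrho.$$

Equip the index set with the metric $\|u-u'\|+\|\vartheta-\vartheta'\|/\varrho$. For each $j\ge0$, it has a $2^{-j}$-net of log-cardinality at most $Cs(L+j)$. Link each point of the net at level $j+1$ to a nearest point at level $j$.

Apply (F1) with $x_j=C's(L+j)$, for a large constant $C'$, to the points of the first net and to the increments along all links. Each increment splits into two averages of the form in (F1). With probability at least $1-Ce^{-2L}$,

$$\sup|Z|\le C\sum_{j\ge0}2^{-j}\big(\sqrt{x_j/n}+x_j/n\big)\le C\sqrt{sL/n}.$$

By (F1) and (F2), the same bound holds for $\|n^{-1}\sum_iw_{t,i}\gamma f_{\theta_{t+1},i}\|_*$, and (7) holds for the pooled design. Since $\hat\theta_{t+1}\in\mathcal B_{2s}$, the least-squares argument of Step 2 gives

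$$\gamma\|\hat b_t-b_t(\hat\theta_{t+1})\|\le C(1+\varrho)\sqrt{sL/n}\qquad\text{whenever }\|\hat\theta_{t+1}-\theta_{t+1}\|\le\varrho.$$

Set $\Delta_t=\hat\theta_t-\theta_t$ and $\nu_t=\hat\theta_t-\mu_t-\gamma b_t(\hat\theta_{t+1})$, with $b_T=0$ and $\hat\theta_{T+1}=0$. With probability at least $1-Cp^{-2}$, for all $t$,

$$\|\Delta_{t+1}\|\le\varrho\quad\Longrightarrow\quad\|\nu_t\|\le C_2\big(\sqrt{\bar R}+\varrho\sqrt{sL/n}\big).\tag{15}$$

*Propagation.* We use the usual argument for fitted value iteration [18]. Hold the estimates fixed. For every $(x,a)$,

$$|w(x,a)^\top\Delta_t|\le|w(x,a)^\top\nu_t|+\gamma\,\mathbb E^{(0)}\big[\max_{a'}|w(x_{t+1},a')^\top\Delta_{t+1}|\ \big|\ x,a\big].$$

Let $\pi$ be the policy that maximizes $|w(x,a)^\top\Delta_{t'}|$ over $a$ at each stage $t'$. Iterating gives

$$|w(x,a)^\top\Delta_t|\le\sum_{t'\ge t}\gamma^{t'-t}\,\mathbb E^\pi\big[|w(x_{t'},a_{t'})^\top\nu_{t'}|\ \big|\ x_t=x,\ a_t=a\big].$$

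Take $L_2$-norms under the target data distribution. Minkowski's and Jensen's inequalities, with Assumptions 1 and 3(iii), yield

$$\|\Delta_t\|\le C_3\sum_{t'\ge t}\gamma^{t'-t}\|\nu_{t'}\|.\tag{16}$$

Choose $\varrho=2C_2C_3\Gamma_1\sqrt{\bar R}$ and $C_1'\ge\max\{C_1,4C_2^2C_3^2\}$. Then $\varrho\sqrt{sL/n}\le\sqrt{\bar R}$. Backward induction with (15) and (16) gives $\|\nu_t\|\le2C_2\sqrt{\bar R}$ and $\|\Delta_t\|\le2C_2C_3\Gamma_t\sqrt{\bar R}\le\varrho$ for every $t$. ∎

### A.3 Proof of Theorem 4.3

We compare one null model with a mixture of alternatives, using the second-moment method from sparse detection [13]. As in [3], we perturb the design covariance together with the regression coefficient. In our construction each small source receives its own hidden direction, which cancels the target signal in that source.

**Lemma A.3.**

*(a) Let $u,u'$ be unit vectors with $\langle u,u'\rangle\ge0$. Let $g,g'$ be orthogonal to both, with $\|g\|^2=\|g'\|^2\le1/2$. Let $\mathcal L$ be the likelihood ratio of $N(0,I+ug^\top+gu^\top)$ with respect to $N(0,I)$, and define $\mathcal L'$ likewise from $u',g'$. Then, under $N(0,I)$,*
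$$\mathbb E[\mathcal L\mathcal L']\le\exp\big(2\|g\|^2\langle u,u'\rangle\big).$$

*(b) Fix a set of at least $p/5$ coordinates. Let $u,u'$ be independent, each equal to $m^{-1/2}$ on a uniformly random $m$-subset of this set and zero elsewhere. If $0\le x\le\frac14m\log p$, then*
$$\mathbb Ee^{x\langle u,u'\rangle}\le\exp(5m^2p^{-3/4}).$$

*Proof.* (a) Let $B=ug^\top+gu^\top$, and define $B'$ likewise. Both have operator norm below one, so Gaussian integration gives $\mathbb E[\mathcal L\mathcal L']=\det(I-BB')^{-1/2}$. We have
$$BB'=\langle g,g'\rangle uu'^\top+\langle u,u'\rangle gg'^\top.$$
These two rank-one terms act on orthogonal subspaces, and each has trace $\langle u,u'\rangle\langle g,g'\rangle$. Hence $\mathbb E[\mathcal L\mathcal L']=(1-\langle u,u'\rangle\langle g,g'\rangle)^{-1}$. Now use $\langle g,g'\rangle\le\|g\|^2$ and $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$.

(b) The variable $m\langle u,u'\rangle$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial [12, Theorem 4]. So the expectation is at most $(1+5me^{x/m}/p)^m\le\exp(5m^2p^{-3/4})$. ∎

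*Step 1: reduction.* Define

$$R_1=\frac{sL}{N+n_0},\qquad R_2=\min\{s\lambda^2,\ h^2\wedge1,\ h\lambda\},\qquad R_3=\min\{s\lambda^2,\ h^2\wedge1,\ \Phi\}.$$

Let $R_*=\max\{R_1,R_2,R_3\}$, so that $0<R_*\le1$. If $h^2\wedge1\le sL/N$, then $R\le\min\{sL/n_0,2sL/N\}\le3R_1$. Otherwise, $R\le2\max\{R_2,R_3\}$. Thus $R\le3R_*$.

Put $\epsilon=\sqrt{R_*}/100$. Since $T\le\sqrt p$, we have $L\le\frac32\log p$.

*Step 2: a prior for one stage.* Let $d\ge p/2$. Split the coordinates of $\mathbb R^d$ into two sets, each of size at least $p/5$. In task $k$, an observation is a pair $(z,r)$ with

$$z\sim N(0,S^{(k)}),\qquad r=z^\top(\beta+\delta^{(k)})+\zeta.$$

The noise $\zeta$ is independent and centered Gaussian, with variance chosen so that $\operatorname{Var}(r)=1$. Under the null, $\beta=0$, $\delta^{(k)}=0$ and $S^{(k)}=I$, so $(z,r)\sim N(0,I)$.

Under the alternative, $\beta=\epsilon v$. Here $v$ is drawn as in Lemma A.3(b) on the first set of coordinates, with a sparsity $s'$ chosen below. Each task has one of three types.

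- *Exposed:* $S^{(k)}=I$ and $\delta^{(k)}=0$. The law of $(z,r)$ is as in Lemma A.3(a), with unit vector $(v,0)$ and $g=(0,\epsilon)$.
- *Cancelled:* $S^{(k)}=I$ and $\delta^{(k)}=-\epsilon v$. The law of $(z,r)$ is the null law.
- *Masked:* draw $u_k$ independently as in Lemma A.3(b), on the second set of coordinates and with sparsity $m$. Set
$$S^{(k)}=I+\tfrac1{10}(u_kv^\top+vu_k^\top),\qquad \delta^{(k)}=-10\epsilon u_k.$$

In a masked task,
$$\operatorname{Cov}(z,r)=S^{(k)}(\epsilon v-10\epsilon u_k)=-9.9\,\epsilon u_k,$$
which does not involve $v$. The law of $(z,r)$ is as in Lemma A.3(a), with unit vector $(u_k,0)$ and $g=(v/10,-9.9\epsilon)$. Here $\|g\|^2\le1/50$. For all three types, $\operatorname{Var}(\zeta)\in[0.99,1]$.

The target is always exposed. Let $n_{\rm ex}$ be the total sample size of the exposed tasks. We assign the types so that

$$1\le s'\le s/2,\qquad R_*n_{\rm ex}\le9s'L,\qquad \|\delta^{(k)}\|_1\le h/10,\tag{17}$$

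and so that every masked source has $1\le m\le s$ and $n_k\le4mL$. We use $\lfloor s/2\rfloor\ge s/3$ throughout.

*Case $R_*=R_1$.* Expose all tasks and take $s'=\lfloor s/2\rfloor$. Then $R_*n_{\rm ex}=sL$, and (17) holds.

*Case $R_*=R_2$.* Cancel all sources and take $s'=\min\{\lfloor s/2\rfloor,\lceil R_*/\lambda^2\rceil\}$. Since $R_*/\lambda^2\le s$, we have $R_*n_0\le3s'L$. Also,
$$\|\delta^{(k)}\|_1^2=\epsilon^2s'\le10^{-4}(R_*+R_*^2/\lambda^2)\le2\cdot10^{-4}h^2.$$

*Case $R_*=R_3>R_2$.* Here $R_2=h\lambda$, so $h\lambda<R_*\le\min\{s\lambda^2,h^2\}$. It follows that $1\le h^2/R_*<h/\lambda<s$. Take
$$m=\lfloor h^2/R_*\rfloor,\qquad s'=\lfloor s/2\rfloor,\qquad A=\{k\in[K]:n_k>4mL\}.$$
Expose the sources in $A$ and mask the others. The masked contrasts satisfy $\|\delta^{(k)}\|_1=10\epsilon\sqrt m\le h/10$. If $A\ne\emptyset$, then $R_*\le\Phi$ and $h^2\le2mR_*$ give

$$R_*N_A\le sL+h^2|A|L\le sL+2mR_*|A|L\le sL+\tfrac12R_*N_A .$$

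Hence $R_*N_A\le2sL$, which also holds if $A$ is empty. Together with $R_*n_0\le sL$, this proves (17).

*Step 3: the second moment.* Let $\mathcal L_1$ be the likelihood ratio of the one-stage mixture with respect to the null. Write $v',u_k'$ for independent copies of $v,u_k$. Fubini's theorem and Lemma A.3(a) give

$$\mathbb E_0\mathcal L_1^2\le\mathbb E\exp\big(2\epsilon^2n_{\rm ex}\langle v,v'\rangle\big)\prod_{k\text{ masked}}\mathbb E\exp\Big(\frac{n_k}{25}\langle u_k,u_k'\rangle\Big).$$

By (17), $2\epsilon^2n_{\rm ex}\le\frac14s'\log p$. For masked sources, $n_k/25\le0.24\,m\log p$. Lemma A.3(b) now yields
$$\mathbb E_0\mathcal L_1^2\le\exp\big(5(K+1)s^2p^{-3/4}\big).$$

For up to $T$ independent copies of this experiment, the second moment is at most $\exp(10p^{-1/4})\le2$. The total variation distance between the null and the mixture is therefore at most $1/2$.

*Step 4: embedding in MDPs.* Take $d=p-1$, states $x=(z,z')\in\mathbb R^d\times\mathbb R^d$, and features

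$$w(x,1)=(1,z),\qquad w(x,2)=(1,z+z').$$

Under the alternative, draw $(\beta_t,\delta_t^{(k)},S_t^{(k)})$ from the prior independently at each stage. Under the null, use the null values at every stage.

In task $k$, the state at stage $t$ is drawn from $N(0,S_t^{(k)})\otimes N(0,I)$, independently of the past. The mean reward is $w(x,a)^\top(0,\beta_t+\delta_t^{(k)})$, and the noise is as in Step 2. The behavior policy always takes action $1$. The data then consist of $T$ independent copies of the one-stage experiment, together with the uninformative variables $z'$.

For $\vartheta=(\vartheta_0,\vartheta_1)\in\mathbb R\times\mathbb R^d$,
$$V_\vartheta(x)=\vartheta_0+z^\top\vartheta_1+(z'^\top\vartheta_1)_+.$$
Its mean is $\vartheta_0+\|\vartheta_1\|/\sqrt{2\pi}$ in every task. So Assumption 3(ii) holds with a $1$-sparse $b_t$, and the contrasts in (4) are $(0,\delta_t^{(k)})$. The eigenvalues of $S_t^{(k)}$ lie in $[0.9,1.1]$, and $\|\beta_t\|\le0.01$. In the target, $\sum_a\mathbb E(w(x_t,a)^\top u)^2\le3\|u\|^2$ under any policy. With (17), these facts give Assumptions 1–3 for $\kappa=4$.

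Under the null, $\theta_t=0$. Under every alternative, the Bellman equation gives

$$\theta_t=\Big(\frac{\epsilon(\Gamma_t-1)}{\sqrt{2\pi}},\ \beta_t\Big),\qquad \|\theta_t\|\ge\frac{\epsilon\Gamma_t}{\sqrt{1+2\pi}}\ge\frac{\epsilon\Gamma_t}3 .$$

By Step 3, the test that rejects the null when $\|\tilde\theta_t\|\ge\epsilon\Gamma_t/6$ has error probabilities summing to at least $1/2$. So under the null or under some alternative, $\|\tilde\theta_t-\theta_t\|\ge\epsilon\Gamma_t/6$ with probability at least $1/4$. Since $\epsilon^2\ge R/30000$, this proves the first assertion.

*Step 5: block features.* Take $d=p/2$, state $z$, $\phi(z)=z$, and uniformly random actions. States are again drawn independently of the past. Use the prior at stage $t$ and the null at all other stages, and give both actions the same mean reward.

Then $\theta_t=(\beta,\beta)$ is $s$-sparse, and the contrasts $(\delta^{(k)},\delta^{(k)})$ have $\ell_1$-norm at most $h/5$. The value $V_{\theta_t}(z)=z^\top\beta$ has mean zero in every task, so the coefficients and contrasts at all other stages vanish. Assumptions 1 and 2 hold with $\kappa=4$. The testing argument of Step 4, with separation $\|\theta_t\|=\sqrt2\,\epsilon$, gives the bound $cR$. If $t=1$, the matrices $S^{(k)}$ affect only the initial distributions, so all tasks share their transitions. ∎
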